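\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\pZ}{\textit{Player~0}}
\newcommand{\pO}{\textit{Player~1}}
\newcommand{\play}{\mathit{play}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\lo}{\underline{\mathit{val}}}
\newcommand{\up}{\overline{\mathit{val}}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\lab}[1]{\mathtt{#1}}
\newcommand{\en}{\mbox{\texttt{\$}}}

\title{Tree games with randomness:\\ it is undecidable which regular objectives guarantee determinacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{tree game} a play may split into independent sub-plays, and the objective is a set of infinite trees. Some regular objectives make every such game determined and others do not. We show that the two kinds cannot be told apart effectively once the arena or the strategies use randomness.

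It is undecidable whether a given regular objective guarantees determinacy of all stochastic tree games, under deterministic, randomised or mixed strategies. The same holds for non-stochastic games under randomised or mixed strategies. Over finite arenas all five problems are $\Sigma^0_2$-hard, so they have no effective characterisation by a class of automata or by forbidden patterns.

For open and closed objectives, on stochastic arenas without infinite silent paths, we characterise determinacy under deterministic strategies exactly: the only obstruction is matching pennies played in a random context. For regular objectives of this kind the criterion is $\Pi^0_1$-complete.
\end{abstract}

\section{Introduction}
\label{s:intro}

Mio \cite{mio} introduced tree games as a semantics for the probabilistic $\mu$-calculus with independent product. Besides the vertices of two players and of chance, an arena has \emph{branching} vertices, where the play splits into two sub-plays that do not observe each other. The outcome is a tree. An objective that relates different branches can force the players to move simultaneously, so determinacy depends on the objective.

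Mio proved that stochastic meta-parity games are determined under deterministic strategies. His proof used a set-theoretic assumption, later removed in \cite{gmms}. Przyby{\l}ko \cite{prz} studied regular objectives. He proved that non-stochastic games with objectives given by game automata are determined, and that determinacy fails for objectives which embed matching pennies. He then proposed three directions: to characterise the regular objectives that guarantee determinacy, to study randomised and mixed strategies, and to pass to stochastic arenas. Przyby{\l}ko and Skrzypczak \cite{ps} (see also \cite{thesis}) showed that determinacy under mixed strategies holds for open objectives and can fail for a difference of two open sets. They also showed that comparing the value of a given stochastic game with a threshold is undecidable.

We study the first direction in combination with the other two. \emph{Which regular objectives guarantee determinacy when there is randomness in the arena or in the strategies?}

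An effective answer would not be surprising. It is decidable whether an $\omega$-regular objective is positional on all arenas \cite{co}. For tree games without any randomness, guaranteed determinacy is decidable by Rabin's theorem (Proposition~\ref{prop:rabin}). The undecidability of values does not settle the question either, because it concerns one arena with specified probabilities. A reduction to our problem constructs only the objective. It has no control over the arena, the owners of the vertices, or the probabilities.

\paragraph{Our contribution.}
We bring two results. The first is that the question has no effective answer (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The table shows the complexity of deciding whether a given regular objective guarantees determinacy. The decidable entries are those of Proposition~\ref{prop:rabin}.

\begin{center}
\begin{tabular}{l|c|c}
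arenas & deterministic strategies & randomised or mixed strategies\\ \hline
non-stochastic, finite & decidable & $\Sigma^0_2$-hard\\
non-stochastic, countable & decidable & $\Sigma^0_2$-hard\\
stochastic, finite & $\Sigma^0_2$-hard & $\Sigma^0_2$-hard\\
stochastic, countable & $\Pi^0_1$-hard & $\Pi^0_1$-hard
\end{tabular}
\end{center}

The second result concerns open and closed objectives, deterministic strategies, and stochastic arenas without infinite silent paths. In this setting, determinacy is guaranteed if and only if the objective does not embed matching pennies in a \emph{random} context (Theorem~\ref{thm:pennies}). This is a stochastic converse to \cite[Theorem~2]{prz}. The criterion is $\Pi^0_1$-complete for regular open or closed objectives (Theorem~\ref{thm:open}).

Several ingredients have earlier sources. Our guessing game is a relative of the game of naming the larger number and of the counterexample in \cite{ps}. Simulating chance by matching pennies is standard, cf.\ \cite{cdgh}. Making rare events compete through the Borel--Cantelli lemmas is familiar from probabilistic automata, cf.\ \cite{bgb}, and undecidability that does not depend on the numerical probabilities appears in \cite{fgho}. Theorem~\ref{thm:pennies} resembles Shapley's theorem that a matrix has a saddle point if all its $2\times2$ submatrices do \cite{shapley}. The main new step is an undecidable inequality between three monotone events, required to hold for \emph{every} product measure, together with a way to turn it into determinacy on \emph{every} arena.

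\paragraph{Outline.}
Section~\ref{s:def} fixes the model. Section~\ref{s:main} states the main theorem and explains the idea. Section~\ref{s:tools} develops the tools, and Section~\ref{s:reduction} gives the reduction. Section~\ref{s:open} treats open and closed objectives. Section~\ref{s:end} lists the remaining questions.

\section{Basic definitions}
\label{s:def}

\paragraph{Labelled tree.}
Let $\Gamma$ be a finite alphabet containing a letter $\flat$, and let $2^*=\{0,1\}^*$. A \emph{tree} is a function $t\colon 2^*\to\Gamma$. We write $a(s,t)$ for the tree with root label $a$, left sub-tree $s$ and right sub-tree $t$. The set of trees carries the product topology. The \emph{trunk} of a tree is its rightmost branch. The \emph{side tree} of a trunk node is its left sub-tree.

A set of trees is \emph{regular} if it is recognised by a non-deterministic parity tree automaton (NTA). Equivalently, and effectively, it is definable in monadic second-order logic (MSO) \cite{rabin}. Regular sets are universally measurable \cite{gmms}. All objectives that we construct are Borel.

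\paragraph{Tree game.}
An \emph{arena} $G$ is a countable graph with an initial vertex, in which every vertex has a left and a right successor. Each vertex belongs to \pZ, belongs to \pO, is a \emph{chance} vertex, or is a \emph{branching} vertex. A chance vertex carries a probability distribution on its two successors, and is \emph{fair} if this distribution is uniform. A branching vertex carries a label from $\Gamma$. All other vertices are \emph{silent}. The \emph{sink} $a$ is a branching vertex labelled $a$ that is both of its own successors.

An arena is \emph{non-stochastic} if it has no chance vertices. It is \emph{proper} if it has no infinite path of silent vertices. Arenas may contain chance vertices, and need not be proper, unless we say otherwise.

We identify $u\in2^*$ with the node of the unfolding of $G$ reached by the directions $u$. Suppose that a direction $d(u)$ has been chosen at every silent node $u$. We define a tree $\play(u)$ as follows. If $u$ is silent, then $\play(u)=\play(u\,d(u))$. If $u$ is branching with label $a$, then $\play(u)=a(\play(u0),\play(u1))$. If the choices lead from $u$ along an infinite silent path, then $\play(u)$ is labelled $\flat$ everywhere. The \emph{play} is $\play(\varepsilon)$. A \emph{tree game} is an arena with a set $L$ of trees, the \emph{objective} of \pZ.

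This is the model of \cite{prz}, extended with chance, with the non-branching nodes erased as in the $\#$-projection used there. Erasing is MSO-definable, so the pre-image of a regular set under erasing is effectively regular. Hence Theorem~\ref{thm:main} and Corollary~\ref{cor:main} also hold when the non-branching nodes remain visible to the objective.

\paragraph{Strategies and values.}
A \emph{deterministic} strategy is a function $2^*\to\{0,1\}$. A \emph{mixed} strategy is a Borel probability measure on deterministic strategies. It is \emph{randomised} (or behavioural) if it is a product measure, so that the choices at different nodes are independent. Strategies $\sigma,\pi$ of the two players, together with independent choices at the chance nodes, give a distribution $\Prb_{\sigma,\pi}$ on plays. For one of these three classes $\mathcal S$, put
\[
\lo_{\mathcal S}=\sup_{\sigma\in\mathcal S}\inf_{\pi\in\mathcal S}\Prb_{\sigma,\pi}(L),
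\qquad
\up_{\mathcal S}=\inf_{\pi\in\mathcal S}\sup_{\sigma\in\mathcal S}\Prb_{\sigma,\pi}(L).
\]
The game is \emph{determined under} $\mathcal S$ if the two numbers are equal, and their common value is then its \emph{value}. The inner infimum and supremum do not change if they range over deterministic strategies only, or over all mixed strategies. Thus determinacy under a smaller class implies determinacy under a larger one, with the same value. An objective \emph{guarantees determinacy} on a class of arenas if all games with that objective on those arenas are determined.

We use one external result on games. A \emph{perfect-information game} is played by moving a single token along a countable graph, with vertices of the two players and of chance, and with finitely many choices at each vertex.

\begin{thm}[Martin \cite{martin}, Maitra and Sudderth \cite{ms}; cf.\ {\cite[Theorem~1]{cdgh}}]
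\label{thm:martin}
Every perfect-information game with a bounded Borel payoff on infinite paths has a value. For every $\epsilon>0$, both players have deterministic $\epsilon$-optimal strategies.
\end{thm}

\paragraph{Counter machine.}
A \emph{counter machine} $M$ is deterministic and has finitely many states and counters. Given a non-halting state and the set of counters equal to zero, its program prescribes the next state and an increment in $\{-1,0,1\}$ for each counter. A zero counter is never decremented. The input is placed in the first counter, and $\dom(M)\subseteq\mathbb N$ is the set of inputs on which $M$ halts. Emptiness of $\dom(M)$ is $\Pi^0_1$-complete and finiteness of $\dom(M)$ is $\Sigma^0_2$-complete \cite{minsky,soare}.

\section{Determinacy in the presence of randomness}
\label{s:main}

We begin with the case that involves no randomness.

\begin{proposition}
\label{prop:rabin}
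It is decidable whether a regular objective guarantees determinacy under deterministic strategies on non-stochastic arenas. The answer is the same for finite and for countable arenas.
\end{proposition}

\begin{proof}
The unfolding of a non-stochastic arena is a tree over a finite alphabet, and deterministic strategies are sets of nodes. So the unfoldings in which neither player has a winning strategy form an MSO-definable set. Its emptiness is decidable, and if it is non-empty then it contains the unfolding of a finite graph \cite{rabin}.
\end{proof}

Our main theorem deals with all the other cases.

\begin{thm}
\label{thm:main}
There are a finite proper arena $G_*$ whose chance vertices are fair, a finite proper non-stochastic arena $G_*^\oplus$, and an algorithm that computes, from a counter machine $M$, NTAs for two Borel objectives $L_M$ and $L_M^\oplus$ with the following properties.
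\begin{enumerate}
\item[(a)] If $\dom(M)$ is empty, then $L_M$ guarantees determinacy under deterministic strategies on all arenas.
\item[(b)] If $\dom(M)$ is finite, then $L_M$ guarantees determinacy under deterministic strategies on all finite arenas. Moreover, $L_M^\oplus$ guarantees determinacy under randomised strategies on all non-stochastic arenas.
\item[(c)] If $\dom(M)$ is infinite, then the games $(G_*,L_M)$ and $(G_*^\oplus,L_M^\oplus)$ have lower value $0$ and upper value $1$, even under mixed strategies.
\end{enumerate}
\end{thm}

\begin{corollary}
\label{cor:main}
The problem whether the language of a given NTA guarantees determinacy is
\begin{itemize}
\item $\Sigma^0_2$-hard on finite arenas, for each of the three classes of strategies;
\item $\Sigma^0_2$-hard on non-stochastic arenas, finite or countable, for randomised and for mixed strategies;
\item $\Pi^0_1$-hard on countable arenas, for each of the three classes of strategies.
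\end{itemize}
The same bounds hold if only proper arenas are considered.
\end{corollary}

\begin{proof}
The first two items follow from (b) and (c). For the third, apply (a) and (c) to machines that start by erasing their input. Their domain is $\emptyset$ or $\mathbb N$, and deciding which is the halting problem.
\end{proof}

Equivalence of NTAs is decidable. So in none of these cases is there a recursively enumerable family of automata that recognises exactly the regular objectives guaranteeing determinacy. In the $\Sigma^0_2$-hard cases the complement is not recursively enumerable either. This excludes any enumerable list of forbidden patterns whose occurrence can be tested.

The theorem is proved in Section~\ref{s:reduction}. Here is the idea. We use two objectives $U$ and $F$. Each guarantees determinacy, but a game in which both matter can be undetermined even under mixed strategies. The trunk of a play is cut into blocks. The side trees of a block act as coins, which define three increasing events $A,B,E$ with probabilities $\alpha,\beta,e$. The block ends with one more side tree $t$, and it is won if
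\[
E\ \lor\ (A\land t\in U)\ \lor\ (B\land t\in F).
\]
Apart from an auxiliary clause, \pZ\ wants to win infinitely many blocks.

Suppose that $e\geq\kappa\min(\alpha,\beta)$ in all blocks, for a constant $\kappa>0$. Then the less likely of $A$ and $B$ is dominated by $E$ up to a constant factor, and the Borel--Cantelli lemmas cannot detect that factor. In each block the players may therefore attend to just one of $U$ and $F$, and the game is determined. If instead $e$ can be much smaller than $\alpha=\beta$, both objectives matter and determinacy fails.

We design the events so that $e\geq\min(\alpha,\beta)$ holds \emph{whatever the biases of the coins}, unless the block spells a halting computation of $M$.

\section{Trunk games and coins}
\label{s:tools}

The \emph{trunk game} of an arena $G$ is the perfect-information game on its unfolding in which the token moves right at every branching node. Let $\tau$ be an infinite path in this game, and let $h_1,h_2,\dots$ be its branching nodes, of which there may be finitely many. These nodes generate the trunk of the play, and $\play(h_k0)$ is the $k$-th side tree. The \emph{side game} at $h$ is played on $G$ starting from $h0$.

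The next lemma says that side games on which the outcome depends monotonically can be replaced by their values.

\begin{lemma}
\label{lem:trunk}
Let $\mathcal S$ be one of the three classes of strategies. For each branching node $h$ of the trunk game, let $K_h$ be a Borel set of trees. Assume that the side game at $h$ with objective $K_h$ is determined under $\mathcal S$, with value $v_h$. Put $b_k=1$ if $h_k$ exists and $\play(h_k0)\in K_{h_k}$, and $b_k=0$ otherwise.

Let $W$ be a Borel set of pairs $(\tau,b)$ that is increasing in $b$. Then the game on $G$ in which \pZ\ wants $(\tau,b)\in W$ is determined under $\mathcal S$. Its value is that of the trunk game with payoff
\[
g(\tau)=\Prb\big((\tau,b^*)\in W\big),
\]
where the bits $b^*_k$ are independent with means $v_{h_k}$, and $b^*_k=0$ if $h_k$ does not exist.
\end{lemma}

\begin{proof}
The function $g$ is Borel, so by Theorem~\ref{thm:martin} the trunk game has a value $v$. Let \pZ\ use a deterministic $\epsilon$-optimal strategy in the trunk game. At each node $h$ that is the $k$-th branching node on its path, let her use an $\epsilon2^{-k}$-optimal strategy from $\mathcal S$ in the side game, independently for different $h$. These strategies concern disjoint sets of nodes, so together they form a strategy in $\mathcal S$.

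Fix a deterministic strategy of \pO. The outcomes of the side games are independent of each other and of $\tau$. Given $\tau$, the bits $b_k$ are therefore independent, with means at least $v_{h_k}-\epsilon2^{-k}$. We can couple them with $b^*$ so that $b\geq b^*$ with probability at least $1-\epsilon$. As $W$ is increasing, \pZ\ wins with probability at least $\Ex g(\tau)-\epsilon\geq v-2\epsilon$. The argument for \pO\ is symmetric.
\end{proof}

From now on, except in Theorem~\ref{thm:pennies} and its proof, the alphabet is
\[
\Gamma=\Delta\cup\{\lab x,\lab y,\lab z,\lab r,\en,0,1,\flat\},\qquad\text{where }\Delta=\{\lab a,\lab b,\lab c,\lab d\}.
\]
The \emph{bit} of a tree is $1$ if its root is labelled $1$, and $0$ otherwise. We need four small objectives:
\begin{align*}
C&=\{t: \text{the bit of $t$ is }1\},\\
C^\oplus&=\{a(s,t): a\in\Gamma,\ \text{$s$ and $t$ have the same bit}\},\\
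U&=\{t: \text{the trunk of $t$ contains \en, and some side tree has bit }1\},\\
F&=\{t: \text{the trunk of $t$ contains no \en, and no side tree has bit }1\}.
\end{align*}

\begin{lemma}
\label{lem:small}
\begin{enumerate}
\item The objectives $C$, its complement, $U$ and $F$ guarantee determinacy under deterministic strategies on all arenas.
\item The objective $C^\oplus$ and its complement guarantee determinacy under randomised strategies on non-stochastic arenas. The value is always $0$, $\frac12$ or $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Membership in $C$ depends only on the path in the trunk game, so Theorem~\ref{thm:martin} applies. For $U$, use Lemma~\ref{lem:trunk} with every $K_h$ equal to $C$. For $F$, use it with every $K_h$ equal to the complement of $C$.

(2) By exchanging the players, it suffices to treat $C^\oplus$. Suppose first that the initial vertex is branching. Each of the two sub-games is a non-stochastic perfect-information game for a bit. Let $P_0$ and $P_1$ be the sets of bits that \pZ\ can force in the left and right sub-game. By determinacy, \pO\ can force $b$ in sub-game $i$ if and only if $1-b\notin P_i$. There are four cases.
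\begin{itemize}
\item If $P_0\cap P_1\neq\emptyset$, then \pZ\ wins.
\item If $P_0=\{b\}$ and $P_1=\{1-b\}$, then \pO\ forces these two bits and wins.
\item If one set is empty and the other is not $\{0,1\}$, then \pO\ forces some bit in the latter sub-game and the opposite bit in the former, and wins.
\item If one set is empty and the other is $\{0,1\}$, then each player can force either bit in one of the sub-games. The player makes this bit uniform by tossing a fair coin at the first node where the two forcing strategies disagree, and following the selected strategy afterwards. This is a randomised strategy, and the value is $\frac12$.
\end{itemize}
In general, the moves before the first branching node form a non-stochastic perfect-information game. Its payoff is the value at that node, or $1$ if no branching node is reached. This game has a value in $\{0,\frac12,1\}$ and deterministic optimal strategies, which we compose with the strategies above.
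\end{proof}

\paragraph{Tests.}
We next describe the halting computations of $M$ by comparisons of cardinalities.

\begin{lemma}
\label{lem:tests}
From $M$ one can compute an MSO formula that assigns to every word $w\in\Delta^*$ a family of pairs $(I,J)$ of sets of positions, called \emph{tests}, with the following property. Call $w$ \emph{valid} if $|I|<|J|$ for all its tests. Then valid words are non-empty and are in bijection with $\dom(M)$.
\end{lemma}

\begin{proof}
Number the states by positive integers. Encode the configuration with state $q$ and counter values $n_1,\dots,n_k$ as $\lab d\,\lab c^q\,\lab b\,\lab a^{n_1}\cdots\lab b\,\lab a^{n_k}$. Call $w$ \emph{well-formed} if it is a non-empty concatenation of such codes that satisfies three conditions. The first configuration is initial for some input. The last one, and no other, is halting. Each subsequent state is the one prescribed by the program. This is a regular property. A word that is not well-formed gets the single test $(\emptyset,\emptyset)$, so it is not valid.

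Let $w$ be well-formed. Consider two consecutive configurations and one counter, for which the program prescribes the increment $\delta$. Let $P$ and $P'$ be the sets of $\lab a$-positions of this counter in the two configurations. For $m\in\{0,1,2\}$, let $N_m$ consist of the first $m$ of their two $\lab d$-positions. We introduce the tests
\[
(P',\,P\cup N_{1+\delta})\qquad\text{and}\qquad(P,\,P'\cup N_{1-\delta}).
\]
Both are passed exactly when $|P'|=|P|+\delta$. So the valid words are the codes of the halting computations.
\end{proof}

\paragraph{Blocks.}
The occurrences of \en\ cut the trunk of a tree into \emph{blocks}, each ending with its only \en. A suffix of the trunk without \en\ is not a block. The letters from $\Delta$ in a block form its \emph{word} $w=w_1\cdots w_\ell$. The $i$-th \emph{cell} starts at $w_i$ and ends just before the next letter from $\Delta\cup\{\en\}$.

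Trunk nodes labelled $\lab x,\lab y,\lab z,\lab r$ are \emph{coins}. A coin shows \emph{heads} if its side tree belongs to a fixed set, which will be $C$ or $C^\oplus$. For each block we define the following events.
\begin{itemize}
\item $X_i$: all $\lab x$-coins of cell $i$ show heads. $Y_i$: all $\lab y$-coins of cell $i$ show heads.
\item $Z$: all $\lab z$-coins of the block show heads. $R$: all $\lab r$-coins of the block show heads.
\item $\Lambda$: in every cell that has a $\lab y$-coin, the first one shows heads.
\end{itemize}
With all indices ranging over $1,\dots,\ell$, we put
\begin{gather*}
A=Z\land\bigwedge_i X_i,\qquad B=\bigwedge_i Y_i,\\
E=(A\land\Lambda)\ \lor\ \bigvee_{i,j}\Big(Z\land Y_j\land\bigwedge_{k\neq i}X_k\Big)\ \lor\ \bigvee_{(I,J)\text{ a test of }w}\Big(\bigwedge_{k\in J}X_k\land\bigwedge_{k\notin I}Y_k\Big).
\end{gather*}
A clause of the second kind is $A$ with one $X_i$ exchanged for one $Y_j$. A clause of the third kind is $B$ with the $Y_k$, $k\in I$, exchanged for the $X_k$, $k\in J$. The events $A,B,E$ are MSO-definable, increasing in the coins, and do not involve the $\lab r$-coins.

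\begin{lemma}
\label{lem:coins}
Let the coins of a block be independent, with arbitrary probabilities of heads. Write $x_i,y_i,z,\alpha,\beta,e$ for the probabilities of $X_i,Y_i,Z,A,B,E$.
\begin{enumerate}
\item If $w$ is not valid, then $e\geq\min(\alpha,\beta)$.
\item If $c\in(0,1]$ and every $\lab y$-coin has probability $0$ or at least $c$, then $e\geq c^\ell\min(\alpha,\beta)$.
\item If $w$ is valid, $0<\eta<1$, and $x_i=z=\eta^\ell$ and $y_i=\eta^{\ell+1}$ for all $i$, then
\[
\alpha=\beta=\eta^{\ell(\ell+1)}\qquad\text{and}\qquad e\leq\big(\Prb(\Lambda)+(\ell^2+4^\ell)\eta\big)\,\alpha .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $y_j\geq x_i$ for some $i,j$, then the corresponding clause of the second kind has probability at least $\alpha$. Otherwise $x_i>y_j$ for all $i,j$. Take a test with $|I|\geq|J|$. An injection of $J$ into $I$ shows that $\prod_{k\in J}x_k\geq\prod_{k\in I}y_k$. So the clause of this test has probability at least $\beta$.

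(2) We may assume that $\beta>0$. Then all $\lab y$-coins in the cells have probability at least $c$, so $\Prb(\Lambda)\geq c^\ell$. The events $A$ and $\Lambda$ are independent, hence $e\geq c^\ell\alpha$.

(3) The values of $\alpha$ and $\beta$ are immediate. The first clause has probability $\Prb(\Lambda)\alpha$. Each of the $\ell^2$ clauses of the second kind has probability $\eta\alpha$. There are at most $4^\ell$ tests, and the clause of $(I,J)$ has probability $\beta\eta^{\ell|J|-(\ell+1)|I|}$. Since $|I|<|J|\leq\ell$, the exponent is at least $\ell-|I|\geq1$. The union bound completes the proof.
\end{proof}

\section{Reduction from counter machines}
\label{s:reduction}

Consider a block, and let $t$ be the side tree of its final node. The block is \emph{won} if
\[
E\ \lor\ (A\land t\in U)\ \lor\ (B\land t\in F),
\]
and it is \emph{charged} if $R$ holds. The objective consists of the trees in which
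\[
\text{infinitely many blocks are won, or only finitely many blocks are charged.}
\]
We call it $L_M$ when heads is defined by $C$, and $L_M^\oplus$ when heads is defined by $C^\oplus$. Both sets are Borel, and MSO formulas for them can be computed from $M$. The clause about charged blocks will stop \pO\ from making all relevant events too rare.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
We treat the three claims together. For $L_M$, let $\mathcal S$ be the deterministic strategies and let $K=C$. For $L_M^\oplus$, let $\mathcal S$ be the randomised strategies and let $K=C^\oplus$. Fix an arena $G$ as in the claim. We choose the sets $K_h$ for Lemma~\ref{lem:trunk}. By Lemma~\ref{lem:small}, all the resulting side games are determined under $\mathcal S$.

If $h$ is labelled $\lab x$, $\lab y$ or $\lab z$, put $K_h=K$. If $h$ is labelled $\lab r$, let $K_h$ be the complement of $K$. Now let $h$ be labelled \en. The path leading to $h$ determines the block that ends at $h$. Let $\alpha_h,\beta_h,e_h$ be the probabilities of $A,B,E$ in this block when each $\lab x$-, $\lab y$- or $\lab z$-coin $h'$ shows heads independently with probability $v_{h'}$. Put
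\[
(K_h,D_h,D'_h)=
\begin{cases}
(U,A,B)&\text{if }\alpha_h\geq\beta_h,\\
(F,B,A)&\text{otherwise.}
\end{cases}
\]
For all other labels put $K_h=\emptyset$.

We claim that there is a constant $\kappa>0$ such that
\begin{equation}
\label{eq:kappa}
e_h\geq\kappa\min(\alpha_h,\beta_h)\qquad\text{for every node $h$ of the trunk game labelled \en.}
\end{equation}
In (a) no word is valid, so Lemma~\ref{lem:coins}(1) gives $\kappa=1$. In (b) the valid words have length at most some $\ell_0$. The values $v_{h'}$ at the coins range over a finite set. For a finite arena this is because they depend only on the vertex, and for $L_M^\oplus$ it is Lemma~\ref{lem:small}(2). Let $c\in(0,1]$ be a lower bound on the positive ones. Parts (1) and (2) of Lemma~\ref{lem:coins} give $\kappa=c^{\ell_0}$. This proves \eqref{eq:kappa}.

Let $t$ be the side tree at $h$. Call the block ending at $h$
\begin{align*}
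\text{\emph{strongly won} if }\quad&E\lor(D_h\land t\in K_h),\\
\text{\emph{weakly won} if }\quad&E\lor(D_h\land t\in K_h)\lor D'_h.
\end{align*}
A strongly won block is won, and a won block is weakly won. Define $W^-$ and $W^+$ like the objective, with ``won'' replaced by ``strongly won'' and ``weakly won'', respectively. Then $W^-$ implies the objective, and the objective implies $W^+$.

Both $W^-$ and $W^+$ are Borel conditions on the pair $(\tau,b)$ of Lemma~\ref{lem:trunk}. Both are increasing in $b$, since at an $\lab r$-coin the value $b_k=1$ means tails. So both games are determined under $\mathcal S$. Their values are those of the trunk game with the corresponding payoffs $g^-$ and $g^+$.

It remains to show that $g^-=g^+$. Fix $\tau$, draw the independent bits $b^*$, and let $h$ range over the nodes of $\tau$ labelled \en.
\begin{itemize}
\item Suppose that $\sum_h e_h=\infty$. Different blocks are independent, so almost surely $E$ occurs in infinitely many of them. Thus $g^-(\tau)=g^+(\tau)=1$.
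\item Suppose that $\sum_h e_h<\infty$. The event $D'_h$ has probability $\min(\alpha_h,\beta_h)\leq e_h/\kappa$, so almost surely it occurs in only finitely many blocks. Thus $W^-$ and $W^+$ agree almost surely.
\end{itemize}
The two games therefore have the same value. The lower and upper values of the original game lie between these two values, so they coincide.
\end{proof}

\paragraph{The arenas.}
We first describe the \emph{guessing game} $H$. In each round \pZ\ either stops, by moving to the sink \en, or continues to a branching vertex labelled $0$. The right successor of that vertex starts the next round. Its left successor belongs to \pO, who chooses between the sinks $0$ and $1$.

A deterministic strategy of \pZ\ in $H$ gives the number $n\in\{0,1,\dots,\infty\}$ of rounds in which she continues. A deterministic strategy of \pO\ gives the first round $m\in\{1,2,\dots,\infty\}$ in which he would choose $1$. The play satisfies
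\begin{equation}
\label{eq:guess}
\play\in U\iff m\leq n<\infty,\qquad\qquad\play\in F\iff m=n=\infty .
\end{equation}

In $G_*$, the trunk is written by \pO\ alone. At the initial vertex he uses a few silent moves to select one of the seven strings
\[
\lab a,\quad\lab b,\quad\lab c,\quad\lab d,\quad\lab{xyr},\quad\lab{zyr},\quad\en .
\]
A sequence of branching vertices writes this string on the trunk and returns to the initial vertex. The side game at a letter from $\Delta$ is the sink $0$. The side game at \en\ is $H$. The side game at a coin is a fair chance vertex leading to the sinks $0$ and $1$.

The arena $G_*^\oplus$ differs only at the coins. There the side game is a branching vertex labelled $0$. Its left successor belongs to \pZ\ and its right successor to \pO, and each of them leads to the sinks $0$ and $1$. Both arenas are finite and proper, and neither depends on $M$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
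For each mixed strategy of one player we construct a response of the other. In $G_*^\oplus$ the responding player chooses uniformly and independently at all coins. Thus in both arenas, for every deterministic strategy of the opponent, the coins are fair and independent. Write $\rho$ for the probability that a block is charged. Every $\lab r$-coin is written together with one $\lab y$-coin and one $\lab x$- or $\lab z$-coin. Hence every block that \pO\ can write satisfies
\begin{equation}
\label{eq:rho}
\rho\leq\min(\alpha,\beta).
\end{equation}

\emph{The lower value is $0$.}
For each $j\geq1$ choose a valid word $w$ of length $\ell\geq j$. Choose $\eta=2^{-N}$ with $(\ell^2+4^\ell)\eta\leq2^{-j}$. Consider the block in which every letter of $w$ is followed by $\ell N$ copies of $\lab{xyr}$ and $N$ copies of $\lab{zyr}$. It has $x_i=z=\eta^\ell$, $y_i=\eta^{\ell+1}$ and $\Prb(\Lambda)=2^{-\ell}$. By Lemma~\ref{lem:coins}(3) and the count of $\lab r$-coins,
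\[
\rho=\alpha=\beta\qquad\text{and}\qquad e\leq2^{1-j}\alpha .
\]
The number $1/\alpha$ is an integer. \pO\ writes this block $1/\alpha$ times and then passes to $j+1$. Numbering all the blocks by $k$, we obtain
\[
\sum_k\rho_k=\infty\qquad\text{and}\qquad\sum_k e_k<\infty .
\]

Fix a mixed strategy $\sigma$ of \pZ. It determines the distribution of her number $n_k$ in the copy of $H$ at the end of block $k$. \pO\ chooses a finite $m_k$ so large that $\sigma(m_k\leq n_k<\infty)\leq2^{-k}$, and plays $m=m_k$ in that copy. By \eqref{eq:guess}, block $k$ is won with probability at most $e_k+2^{-k}$. So almost surely only finitely many blocks are won. The blocks are charged independently, so almost surely infinitely many are charged. The objective has probability $0$.

\emph{The upper value is $1$.}
Fix a mixed strategy $\pi$ of \pO. Enumerate all nodes of the trunk game that are labelled \en. Let $m_j$ be the number that a deterministic strategy of \pO\ prescribes in the copy of $H$ at the $j$-th of them. This number is defined whether or not that node is reached. Choose a finite $N_j$ with $\pi(N_j<m_j<\infty)\leq2^{-j}$. In this copy \pZ\ plays $n=N_j$ or $n=\infty$, each with probability $\frac12$, independently of all her other choices.

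By the Borel--Cantelli lemma, $\pi$-almost every deterministic strategy satisfies
\[
m_j\leq N_j\ \text{ or }\ m_j=\infty\qquad\text{for all but finitely many }j.
\]
Fix such a strategy. It determines the trunk. By \eqref{eq:guess}, in all but finitely many blocks one of the two options of \pZ\ puts the final side tree in $U\cup F$. By \eqref{eq:rho}, such a block $k$ is won with probability at least $\rho_k/2$, and different blocks are independent.

If $\sum_k\rho_k=\infty$, then almost surely infinitely many blocks are won. Otherwise almost surely only finitely many are charged; this includes the case of finitely many blocks. In both cases the objective has probability $1$. Integrating over $\pi$ completes the proof.
\end{proof}

\section{Open and closed objectives}
\label{s:open}

We now consider deterministic strategies on proper arenas. Here open and closed objectives admit an exact criterion, for any alphabet and without assuming regularity.

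A \emph{lottery} is a finitely supported probability distribution on trees. A \emph{random context} is a finite labelled path from the root to a hole, with an independent lottery at each sibling of a node on the path. Its \emph{payoff} $f(t)$ is the probability of obtaining a tree in $L$ when $t$ is put in the hole. The empty context has payoff $\chi_L$, the indicator function of $L$. Every payoff takes finitely many values. For a letter $a$ and lotteries $\mu,\nu$, we write $f_a(\mu,\nu)$ for the expectation of $f(a(s,t))$, where $s\sim\mu$ and $t\sim\nu$ are independent.

We say that $L$ \emph{admits pennies} if there are a payoff $f$, a letter $a$ and lotteries $\mu_0,\mu_1,\nu_0,\nu_1$ such that
\begin{equation}
\label{eq:pennies}
\min\big(f_a(\mu_0,\nu_0),\,f_a(\mu_1,\nu_1)\big)>\max\big(f_a(\mu_0,\nu_1),\,f_a(\mu_1,\nu_0)\big).
\end{equation}
When every lottery is concentrated on one tree, this is the condition of \cite[Theorem~2]{prz}. Lotteries make a difference. Let $L$ say that $\lab a$ occurs at least twice. Then \eqref{eq:pennies} cannot hold with single trees, because membership is monotone in the number of occurrences in the left sub-tree. But take the empty context and the letter $\lab b$. Let $\mu_0=\nu_0$ give exactly one occurrence, and let $\mu_1=\nu_1$ give two or none with equal probabilities. Then \eqref{eq:pennies} reads $\min(1,\frac34)>\frac12$.

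\begin{thm}
\label{thm:pennies}
An open or closed objective $L$ guarantees determinacy under deterministic strategies on proper arenas if and only if it does not admit pennies. If $L$ is also regular, the same equivalence holds for finite proper arenas whose chance vertices are fair.
\end{thm}

The proof rests on the following description of the matrices that avoid \eqref{eq:pennies}.

\begin{lemma}
\label{lem:matrix}
Let $p\colon S\times T\to\mathbb R$, where $S,T$ are non-empty, and extend $p$ bilinearly to finitely supported signed measures. Suppose that no finitely supported distributions satisfy \eqref{eq:pennies} with $p$ in place of $f_a$. Then, possibly after exchanging the two coordinates, there is $t_0\in T$ such that
\[
p(s,t)=\varphi(s)\psi(t)+\theta(t),\qquad\text{where }\varphi=p(\cdot,t_0)\text{ and }\psi\geq0 .
\]
The functions $\psi$ and $\theta$ are finite linear combinations of rows $p(s,\cdot)$.
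\end{lemma}

\begin{proof}
Let $\xi$ and $\zeta$ range over finitely supported signed measures of total mass $0$, on $S$ and on $T$ respectively. Call $\xi$ \emph{ambiguous} if $p(\xi,\cdot)$ takes both a positive and a negative value on $T$. Define ambiguous $\zeta$ symmetrically.

Suppose that there are both an ambiguous $\xi$ and an ambiguous $\zeta$. Restrict $S$ and $T$ to finite sets that witness this. Ambiguity is an open condition. The bilinear form $p(\xi,\zeta)$ on measures of mass $0$ is not identically zero, because $p(\xi,\cdot)$ is not constant for an ambiguous $\xi$. So it does not vanish on any non-empty open set. After a perturbation, and a change of sign if necessary, $\xi$ and $\zeta$ are ambiguous and $p(\xi,\zeta)>0$.

By ambiguity, there are distributions $\mu,\nu$ of full support with $p(\xi,\nu)=p(\mu,\zeta)=0$. For small $\delta>0$, the measures $\mu_i=\mu+(-1)^i\delta\xi$ and $\nu_j=\nu+(-1)^j\delta\zeta$ are distributions, and
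\[
p(\mu_i,\nu_j)=p(\mu,\nu)+(-1)^{i+j}\delta^2p(\xi,\zeta).
\]
This gives \eqref{eq:pennies}, a contradiction.

We may therefore assume, for the original sets $S$ and $T$, that no $\xi$ is ambiguous. Consider the linear forms $l_t(\xi)=p(\xi,t)$. If all of them are zero, then $p$ does not depend on $s$, and we take $\psi=0$. Otherwise choose $t_0$ with $l_{t_0}\neq0$. If $l_{t_0}(\xi)=0\neq l_t(\xi)$, then a small perturbation of $\xi$ is ambiguous. So $\ker l_{t_0}\subseteq\ker l_t$, and $l_t=\psi(t)\,l_{t_0}$ for some number $\psi(t)$. This number is non-negative because no $\xi$ is ambiguous. Hence $\theta(t)=p(s,t)-\varphi(s)\psi(t)$ does not depend on $s$. Finally, $\psi=p(\xi,\cdot)/p(\xi,t_0)$ for any $\xi$ with $p(\xi,t_0)\neq0$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pennies}]
Suppose that $L$ admits pennies. Build a proper arena that generates the random context and puts a branching vertex labelled $a$ in the hole. On its left \pZ\ chooses between $\mu_0$ and $\mu_1$, and on its right \pO\ chooses between $\nu_0$ and $\nu_1$. The upper value is the left-hand side of \eqref{eq:pennies} and the lower value is the right-hand side. So the game is not determined.

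If $L$ is regular, fix an NTA for it. Replace each of the finitely many trees involved by a regular tree accepted from exactly the same states. This changes none of the four numbers. Then approximate all probabilities by dyadic rationals, which preserves the strict inequality. The resulting arena can be made finite, with fair chance vertices.

Conversely, suppose that $L$ does not admit pennies. Complementing $L$ preserves this assumption, so after exchanging the players we may assume that $L$ is closed. Fix a proper arena. For a node $u$ and a payoff $f$, put
\[
V(u,f)=\inf_\pi\sup_\sigma\Ex_{\sigma,\pi}f(\play(u)),
\]
over deterministic strategies. We construct a strategy of \pZ\ that guarantees the upper value $V(\varepsilon,\chi_L)$.

We assign a payoff $f_u$ to every node $u$, from the root downwards, starting with $f_\varepsilon=\chi_L$. Write $V_u=V(u,f_u)$.

If $u$ is silent, put $f_{u0}=f_{u1}=f_u$. \pO\ can combine almost optimal strategies for the two children. So $V_u$ is at most the maximum, the minimum or the weighted average of $V_{u0}$ and $V_{u1}$, according to whether $u$ belongs to \pZ, to \pO\ or to chance.

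If $u$ is branching with label $a$, apply Lemma~\ref{lem:matrix} to $(f_u)_a$. Up to exchanging left and right,
\[
f_u(a(s,t))=\varphi(s)\psi(t)+\theta(t),
\]
where $\psi\geq0$, the functions $\psi$ and $\theta$ are bounded and Borel, and $\varphi(s)=f_u(a(s,t_0))$ is a payoff. Put
\[
f_{u0}=\varphi,\qquad c=V(u0,\varphi),\qquad f_{u1}=c\,\psi+\theta .
\]
Since $\min\varphi\leq c\leq\max\varphi$, there is a lottery $\mu$ under which $\varphi$ has mean $c$. Then $f_{u1}(t)=(f_u)_a(\mu,t)$, so $f_{u1}$ is again a payoff. For independent random trees $s$ and $t$,
\begin{equation}
\label{eq:split}
\Ex f_u(a(s,t))=\big(\Ex f_{u0}(s)-V_{u0}\big)\,\Ex\psi(t)+\Ex f_{u1}(t).
\end{equation}
If \pO\ plays almost optimally on both sides, \eqref{eq:split} and $\psi\geq0$ give $V_u\leq V_{u1}$.

Let $\sigma$ choose, at each node of \pZ, a child $u'$ with the larger value $V_{u'}$. Fix any deterministic strategy of \pO\ and a number $n$. Define trees $\play_n(u)$ for $|u|\leq n$. If $|u|=n$, let $\play_n(u)$ be a fixed tree that maximises $f_u$. If $|u|<n$, use the same recursive rules as for $\play(u)$. We show by backward induction on $|u|$ that
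\[
\Ex f_u(\play_n(u))\geq V_u .
\]
This is clear for $|u|=n$. At a silent node it follows from the inequalities above and the choice of $\sigma$. At a branching node the two sub-trees are independent. By the induction hypothesis, the first term on the right of \eqref{eq:split} is non-negative, and the second is at least $V_{u1}\geq V_u$.

Thus $\Prb(\play_n(\varepsilon)\in L)\geq V_\varepsilon$ for every $n$. Since the arena is proper, $\play_n(\varepsilon)$ converges to $\play(\varepsilon)$. Since $L$ is closed, the play belongs to $L$ whenever infinitely many of these trees do. By Fatou's lemma, $\Prb(\play(\varepsilon)\in L)\geq V_\varepsilon$. So the lower value equals the upper value.
\end{proof}

The criterion cannot be made effective, even for an objective whose membership is settled at the end of the first block.

\begin{thm}
\label{thm:open}
Given an NTA whose language is open, it is $\Pi^0_1$-complete to decide whether this language guarantees determinacy under deterministic strategies on proper arenas. The same holds for closed languages, and for finite proper arenas.
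\end{thm}

\begin{proof}
By the proof of Theorem~\ref{thm:pennies}, it suffices to search for instances of \eqref{eq:pennies} with regular trees and dyadic probabilities. For each of these the four numbers can be computed. This gives membership in $\Pi^0_1$.

For hardness, define an objective $O_M$, with heads given by $C$. A tree in $O_M$ must have a block. Let $i$ and $j$ be the bits of the left and right sub-trees of the final node of its first block. The tree belongs to $O_M$ if that block satisfies
\[
\big((i,j)=(0,0)\land E\big)\ \lor\ \big((i,j)=(0,1)\land A\big)\ \lor\ \big((i,j)=(1,0)\land B\big).
\]
This set is open and effectively regular. We show that it admits pennies if and only if $\dom(M)\neq\emptyset$.

Consider a random context with payoff $f$, and a letter $a$ placed in its hole. Call the pair \emph{critical} if the hole is on the trunk, no \en\ occurs above it, and $a=\en$. In that case the path of the context fixes the labels of the first block, and the lotteries make its coins independent. Then $f(a(s,t))$ depends only on the bits of $s$ and $t$, through the matrix
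\[
\begin{pmatrix}e&\alpha\\ \beta&0\end{pmatrix}.
\]

Suppose that $\dom(M)=\emptyset$. Note that \eqref{eq:pennies} is impossible if $f(a(s,t))$ depends on one of $s,t$ only through its bit, and monotonically in a fixed direction. Indeed, one of the two lotteries on that side then dominates the other. This covers all cases:
\begin{itemize}
\item If the pair is critical, Lemma~\ref{lem:coins}(1) gives $e\geq\alpha$ or $e\geq\beta$. So the matrix is non-increasing in the bit of $t$ or in the bit of $s$.
\item If the hole is on the trunk, no \en\ occurs above it and $a\neq\en$, then $s$ acts at most as one coin. The events $A,B,E$ are increasing in that coin.
\item In all other cases $f(a(s,t))$ depends on neither $s$ nor $t$.
\end{itemize}

Suppose now that $w$ is a valid word of length $\ell$. Choose $\eta>0$ with $(\ell^2+4^\ell+1)\eta<1$. Take the context whose trunk reads $\lab z\,w_1\lab{xy}\cdots w_\ell\lab{xy}$. Give the $\lab z$- and $\lab x$-coins probability $\eta^\ell$, and the $\lab y$-coins probability $\eta^{\ell+1}$. Then $\Prb(\Lambda)\leq\eta$, and Lemma~\ref{lem:coins}(3) gives $e<\alpha=\beta$. Let $a=\en$, let $\mu_i$ be a tree with bit $i$, and let $\nu_j$ be a tree with bit $1-j$. Then \eqref{eq:pennies} holds.

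Theorem~\ref{thm:pennies} completes the reduction. For closed languages, complement $O_M$ and exchange the players.
\end{proof}

\section{Conclusions and future work}
\label{s:end}

Whether a regular objective guarantees determinacy of tree games is decidable when there is no randomness. It becomes undecidable when either chance vertices or randomising strategies are allowed. For open and closed objectives on proper arenas, determinacy under deterministic strategies is characterised by a single forbidden pattern, whose absence is $\Pi^0_1$-complete for regular objectives.

Three questions remain. First, for unrestricted regular objectives we have proved only lower bounds. In particular, on countable stochastic arenas we obtain $\Pi^0_1$-hardness but not $\Sigma^0_2$-hardness, because Lemma~\ref{lem:coins}(2) needs the positive probabilities to be bounded away from zero. A characterisation by forbidden patterns is therefore not excluded in that setting.

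Second, Theorem~\ref{thm:pennies} fails for countable intersections of open sets. The objective ``infinitely many side trees belong to $C^\oplus$'' admits no pennies. Yet it is not determined under deterministic strategies when every side game is matching pennies. We do not know whether the theorem extends to Boolean combinations of open sets.

Third, open objectives always guarantee determinacy under mixed strategies \cite{ps}, whereas our undecidable instances use a condition on infinitely many blocks. It would be interesting to know whether guaranteed determinacy under mixed strategies is decidable for regular Boolean combinations of open sets.

\end{document}
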